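# ORDER-PRESERVING REGRESSION THAT ADAPTS TO SMOOTHNESS UP TO ORDER TWO WITHOUT LOGARITHMIC LOSS, WITH APPLICATIONS TO CONDITIONAL DISTRIBUTION ESTIMATION

Claude

*Autonomous unpublished manuscript*

Short title. Adaptive Order-Preserving Regression.

## Abstract

A regression smoother is order-preserving if raising any response never lowers the fitted function anywhere. Kernel estimators with nonnegative weights have this property, but generally lose it when the bandwidth is chosen from the responses. We construct an order-preserving smoother that adapts to unknown and spatially varying smoothness. We assume independent sub-Gaussian errors with a known bound on their scale, and a design in $[0,1]^d$ with a known lower bound on its density. A single estimator attains mean integrated squared error $O(n^{-2s/(2s+d)})$, the minimax rate among all estimators, on every Besov ball $B^s_{p,\infty}$ with $d/p<s<2$ and every Sobolev ball $W^2_p$ with $p>d/2$, where $1\le p<\infty$. This holds on the whole cube if $d\le3$, and on compact interior subsets for every $d$. The rates follow from a pointwise oracle inequality that holds for all bandwidths at once. On an interval, with Gaussian errors and equally spaced design, the estimator attains the best exponent available to any order-preserving smoother, for every $s>1/p$ and every $L_q$ loss up to a preassigned finite order. We determine that exponent. Applied to indicators, the method gives *bona fide* conditional distribution functions, and each level of the distribution is estimated at the rate corresponding to its own smoothness.

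**Key words:** Adaptive estimation, Besov space, boundary effect, change-point, comparison principle, minimax rate, monotonicity, oracle inequality, variable bandwidth.

## 1. Introduction

*1.1. Ordered responses and the choice of bandwidth.* Suppose that responses $Y_i=g(X_i)+e_i$ are recorded at design points $X_1,\dots,X_n$ in $\Omega=[0,1]^d$, and that further responses $Y_i'\ge Y_i$ are recorded at the same points. The two sets might be measurements of the same subjects at two ages, or the indicators $I(Z_i\le t)$ and $I(Z_i\le t')$ for $t<t'$. Hall and Müller (2003) asked for regression methods that reproduce such an ordering in the fitted functions without sacrificing accuracy. They showed that linear methods cannot do so at a boundary, and proposed the study of nonlinear ones.

We call a smoother $\hat g(x;Y)$ *order-preserving* if

$$Y_i\le Y_i'\ \text{ for all } i\quad\Longrightarrow\quad \hat g(x;Y)\le\hat g(x;Y')\ \text{ for all } x\in\Omega. \tag{1.1}$$

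This is the condition under which data sets can be smoothed separately, at different times or by different people, with every order relation among them respected.

Property (1.1) conflicts with the usual ways of letting the data decide how much to smooth. Two ordered data sets may be given different bandwidths, and the fitted curves can then cross. A bandwidth fixed in advance avoids this, but requires the smoothness of $g$ to be known. If $g$ has peaks or jumps then no fixed bandwidth is adequate. This paper shows that (1.1) is compatible with rate-optimal adaptive estimation.

*1.2. Existing order-preserving and adaptive methods.* Linear smoothers with nonnegative weights satisfy (1.1). So do local medians with a fixed window, isotonic regression, and total variation denoising with a fixed penalty. The last of these, suitably tuned, is rate-optimal for functions of bounded variation (Mammen and van de Geer, 1997), and its monotonicity can be read off the min-max formula of Chatterjee (2024). The higher-order versions of that formula use polynomial fits, which have negative weights.

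A second group of methods repairs the ordering after a whole family of curves has been fitted. The estimator of Hall and Müller (2003) does this at the endpoints, and rearrangement (Chernozhukov, Fernández-Val and Galichon, 2010) does it everywhere. These methods are well suited to one totally ordered family that is analysed jointly. They do not give a smoother satisfying (1.1), since the fit to one data set depends on which others are present.

Without (1.1), adaptation is well understood. Pointwise bandwidth selectors (Lepski, Mammen and Spokoiny, 1997; Goldenshluger and Nemirovski, 1997; Chatterjee, Goswami and Mukherjee, 2024) adapt up to logarithmic factors. For integrated losses those factors can be removed by pooling evidence across locations (Juditsky, 1997; Hall, Kerkyacharian and Picard, 1998; Cai, 1999). These procedures threshold the absolute size of contrasts, which is not a monotone operation. We know of no earlier smoother satisfying (1.1) that attains the minimax rate of integrated risk simultaneously over a range of smoothness indices.

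*1.3. Results and ideas.* Our main result, Theorem 3.2, says that one order-preserving estimator is comparable in accuracy to a local linear estimator of bandwidth $h$, for all dyadic $h$ simultaneously. The stochastic error $(nh^d)^{-1/2}$ is inflated by a factor depending on $x$. At exceptional points the factor can be as large as $(\log n)^{1/2}$, as it must be for an adaptive method (Lepski, 1990). However, it exceeds $t$ only on a set of volume $O(e^{-ct^2})$, whatever the data. Theorems 3.3 and 3.4 convert this into integrated risk bounds with no extra logarithm. The elementary Theorem 3.1 shows that the restriction to smoothness at most two, and the boundary term that appears on an interval, apply to every order-preserving smoother.

Several ingredients come from elsewhere. Multiscale constraints on residuals are used by Nemirovski (2000), and penalties based on the size of a dyadic tree by Donoho (1997). Envelopes of paraboloids, and estimates in measure of their curvature, are standard in the theory of elliptic equations (Lasry and Lions, 1986; Caffarelli and Cabré, 1995). Our way of combining scales is related to the intersection of intervals in Goldenshluger and Nemirovski (1997). The key step, Lemma 5.1, is a stopping-time argument in the spirit of John and Nirenberg (1961).

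## 2. Methodology

The estimator uses only averages, maxima and minima. At each scale we lower paraboloids onto the data until they meet significant resistance, and take their lower envelope. We do the same from below. As the scale becomes finer the first surface falls and the second rises, and the estimate is the height at which they cross.

Fix $\sigma>0$, $\kappa\in(0,1]$ and $q_0>2$. These represent an upper bound on the noise level, a lower bound on the design density, and an upper bound on the order of the loss. Put
$$\lambda^2=4+d(q_0+d+2).$$

A *cube of level* $j\ge0$ is a closed dyadic cube of side $h_j=2^{-j}$. Each point of $\Omega$ is assigned to one cube of each level in $\Omega$, with ties on faces broken consistently across levels. Let $J$ be the largest integer such that every cube of level $J$ in $\Omega$ has at least $\kappa nh_J^d$ design points. The corresponding property then holds at each level $j\le J$. Define
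$$\sigma_j=\sigma(\kappa nh_j^d)^{-1/2},\qquad M_j=\sigma_j/h_j^2 .$$
Both sequences increase with $j$. Write $\langle Y-\varphi\rangle_I$ for the average of $Y_i-\varphi(X_i)$ over the design points of the cube $I$.

A *pattern rooted at level $k$* is a nonempty set $S$ of cubes of a common level $l\in[k,J]$, all inside one cube of level $k$, called the root. Let $|S|$ be the number of its members. Let $T_k(S)$ be the number of cubes of levels $k,\dots,l$ that contain a member of $S$; this is the size of the tree joining $S$ to its root. A function $\varphi$ *passes the test* of $S$ if

$$\frac1{|S|}\sum_{I\in S}\langle Y-\varphi\rangle_I\le\lambda\sigma_l\{T_k(S)/|S|\}^{1/2}. \tag{2.1}$$

For a single cube the tolerance is $\lambda\sigma_l(l-k+1)^{1/2}$. For a pattern filling a fixed fraction of its root it is only $O(\sigma_l)$.

For $z\in\Omega$, let $a_k(z)$ be the least $a$ such that the paraboloid $y\mapsto a+M_k|y-z|^2$ passes the tests of all patterns in $\Omega$ rooted at level $k$. Explicitly,

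$$a_k(z)=\max_S\Big[\frac1{|S|}\sum_{I\in S}\big\langle Y-M_k|\cdot-z|^2\big\rangle_I-\lambda\sigma_l\{T_k(S)/|S|\}^{1/2}\Big],$$

where $l$ is the level of the members of $S$. For $0\le j,k\le J$ put

$$U_k(x)=\min_{z\in\Omega}\{a_k(z)+M_k|x-z|^2\},\qquad A_j(x;Y)=\min_{k\le j}U_k(x),\qquad B_j(x;Y)=-A_j(x;-Y).$$

Then $A_j$ is nonincreasing and $B_j$ is nondecreasing in $j$. Our estimator is

$$\hat g=\tfrac12\Big\{\max_{j\le J}\min(A_j,B_j)+\min_{j\le J}\max(A_j,B_j)\Big\}. \tag{2.2}$$

**Theorem 2.1.** *For every design, $\hat g$ is continuous in $(x,Y)$ and order-preserving. It satisfies $\min_iY_i\le\hat g\le\max_iY_i$, and*

$$\min(A_j,B_j)\le\hat g\le\max(A_j,B_j)\qquad\text{for every } 0\le j\le J. \tag{2.3}$$

## 3. Theoretical Properties

Let $1\le p<\infty$, $s>d/p$ and $L>0$. For $s\ne2$, let $\mathcal G=\mathcal G(s,p,L)$ consist of the restrictions to $\Omega$ of the continuous functions with norm at most $L$ in the Besov space $B^s_{p,\infty}(\mathbb R^d)$. For $s=2$ use the Sobolev space $W^2_p(\mathbb R^d)$ instead. Each Hölder ball of order $s$ lies in such a class for all large $p$. For $q\ge1$, a set $\mathcal K\subseteq\Omega$ of positive volume and an estimator $\check g$, define

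$$R_n(\check g,\mathcal K)=\sup_{g\in\mathcal G}\Big(E\int_{\mathcal K}|\check g-g|^q\Big)^{1/q}.$$

Put $s'=s-d/p$ and $q^*=p(2s+d)/d$, and let

$$r_n=\begin{cases}n^{-s/(2s+d)}, & q<q^*,\\[2pt] (n^{-1}\log n)^{s/(2s+d)}(\log n)^{1/q}, & q=q^*,\\[2pt] (n^{-1}\log n)^{(s'+d/q)/(2s'+d)}, & q>q^*.\end{cases}$$

Since $q^*>3$, squared error always falls under the first case. The letters $c$ and $C$ denote positive constants whose values may change.

*3.1. Limits that apply to every order-preserving smoother.* For lower bounds we use the standard model.

**C0** The design points are the centres of a regular grid of $n$ equal cubes in $\Omega$, and the errors are independent $N(0,\sigma^2)$.

Under (C0), and for $q\ne q^*$, the infimum of $R_n(\check g,\Omega)$ over all estimators is of exact order $r_n$; see Donoho, Johnstone, Kerkyacharian and Picard (1995), Delyon and Juditsky (1996) and Nemirovski (2000). Property (1.1) adds two obstructions. The first corresponds to the saturation of positive linear operators (Korovkin, 1960), and the second to Theorem 3.1 of Hall and Müller (2003).

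**Theorem 3.1.** *Assume (C0), and let $\check g$ be a measurable order-preserving smoother, which may depend on $n,s,p,L$ and $q$. Then, for all large $n$:*

*(a) $R_n(\check g,\mathcal K)\ge cn^{-2/(d+4)}$.*

*(b) If $d=1$ then $R_n(\check g,\Omega)\ge cn^{-(q+1)/(3q)}$. If also $(E\int_\Omega|\check g|^q)^{1/q}=O(n^{-\gamma})$ when $g=0$, for some $\gamma>(q+1)/(3q)$, then $R_n(\check g,\Omega)\ge c(n^{-1}\log n)^{(q+1)/(3q)}$.*

*3.2. Properties of the adaptive estimator $\hat g$.* The first two results hold for every $n$ and need no smoothness assumption.

**C1** The design is fixed, $g$ is bounded and Borel measurable, and the errors are independent with $E\exp(ue_i)\le\exp(\sigma^2u^2/2)$ for all real $u$.

Let $\rho:\mathbb R^d\to\Omega$ replace each coordinate by its distance to $2\mathbb Z$, so that $g\circ\rho$ is the extension of $g$ by reflection. Call $x\in\Omega$ *$(h,\epsilon)$-regular* if there is a vector $v$ such that

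$$|g(\rho y)-g(x)-v\cdot(y-x)|\le\tfrac12\epsilon\,(1+|y-x|^2/h^2)\qquad\text{for all } y\in\mathbb R^d. \tag{3.1}$$

Thus $g$ is linear to within $\epsilon$ at bandwidth $h$, and its departure from linearity grows at most quadratically farther away. An $(h,\epsilon)$-regular point is also $(h',\epsilon)$-regular for every $h'\le h$.

**Theorem 3.2.** *Assume (C1). There are nonnegative random functions $\xi_j$ and $\eta_j$ on $\Omega$ such that, whenever $0\le l\le j\le J$ and $x$ is $(h_l,\sigma_j)$-regular,*

$$|\hat g(x)-g(x)|\le\sigma_j\,\xi_j(x)+\sigma_l\,\eta_l(x). \tag{3.2}$$

*They satisfy $\sup_xE\,\xi_j(x)^{q_0}\le C$ and, for every value of the data and every $t>0$,*

$$\sup_x\eta_l(x)\le C(l+1)^{1/2},\qquad \mathrm{vol}\{x\in\Omega:\eta_l(x)>t\}\le Ce^{-ct^2}. \tag{3.3}$$

*The constants depend only on $d$ and $q_0$.*

The first part of (3.3) gives pointwise adaptation. Let $x$ be an interior point with $|g(y)-g(x)-v\cdot(y-x)|\le L|y-x|^s$ on $\Omega$, where $0<s\le2$. Reflection adds at most $2|v||y-x|$ to this bound, and adds nothing near $x$, so $x$ is $(h,Ch^s)$-regular for $h\le1$. Under (C2) below we may take $h_l\asymp(n^{-1}\log n)^{1/(2s+d)}$ and $\sigma_j\asymp h_l^s$. The error at $x$ is then of order $(n^{-1}\log n)^{s/(2s+d)}$, the adaptive rate of Lepski (1990).

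The second part of (3.3) removes the logarithm from integrated losses. Let $V(h,\epsilon)$ be the volume of the set of points of $\mathcal K$ that are not $(h,\epsilon)$-regular.

**Theorem 3.3.** *Assume (C1). There are constants $C$ and $C_1$, depending only on $d$ and $q_0$, such that for all $1\le q\le q_0$ and $0\le m\le J$, with $H_j=C_1(j-m+1)^{1/d}h_j$,*

$$E\int_{\mathcal K}|\hat g-g|^q\le C\Big\{\sigma_m^q+\sum_{j=m}^J\sigma_j^q\,V(H_j,\sigma_j)+(\|g\|_\infty^2+\sigma^2\log 2n)^{q/2}\,V(H_J,\sigma_J)\Big\}. \tag{3.4}$$

One may therefore choose any global bandwidth $h_m$ with hindsight. Each smaller bandwidth contributes only in proportion to the volume on which it is needed. To obtain rates we require the design to be dense at fine scales.

**C2** Condition (C1) holds, and $2^{Jd}\ge n/(\log n)^2$.

For large $n$ this follows from (C0) when $\kappa\le2^{-d}$.

**Theorem 3.4.** *Assume (C2), and let $1\le p<\infty$, $d/p<s\le2$ and $1\le q<q_0$.*

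*(a) If $\mathcal K$ is a compact subset of the interior of $\Omega$, then $R_n(\hat g,\mathcal K)=O(r_n)$. The same is true for $\mathcal K=\Omega$ if $q<1+4/d$ or $s<1+1/p$.*

*(b) If $d=1$, $q>5$, and either $s>1+1/p$ or $s=2$, then*
$$R_n(\hat g,\Omega)=O\{r_n+(n^{-1}\log n)^{(q+1)/(3q)}\}.$$

*The bounds are uniform over designs and errors satisfying (C2). The estimator does not depend on $s,p,L,q$ or $\mathcal K$.*

If $s>2$ then, by the Sobolev embedding, $\mathcal G(s,p,L)\subseteq\mathcal G(2,p',CL)$ for some $p'\ge p$ with $p'>d/2$. Thus $\hat g$ attains the rate $n^{-2/(d+4)}$ of Theorem 3.1(a) on $\Omega$ when $q<1+4/d$, and on interior sets when $q\le2$.

At $g=0$ the risk of $\hat g$ is $O(n^{-1/2})$, by (3.2) with $l=j=0$. Theorem 3.1(b) shows that, for an order-preserving smoother with this property, the boundary term in Theorem 3.4(b) is unavoidable, including its logarithm. On an interval we obtain the optimal exponent for all the classes and losses.

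**Corollary 3.1.** *Assume (C0) with $d=1$, and take $\kappa\le\frac12$. For all $1\le p<\infty$, $s>1/p$ and $1\le q<q_0$, both $R_n(\hat g,\Omega)$ and the infimum of $R_n(\check g,\Omega)$ over order-preserving smoothers equal $n^{-\alpha+o(1)}$, where*

$$\alpha=\min\Big\{\frac{s}{2s+1},\ \frac{s-1/p+1/q}{2(s-1/p)+1},\ \frac25,\ \frac{q+1}{3q}\Big\}.$$

The first two terms are present without any order constraint. The third is the cost of (1.1) in the interior, and the fourth is its cost at the endpoints. The endpoints affect the exponent only if $q>5$.

*3.3. Application to conditional distribution functions.* In this problem the bound on the noise level is always known.

**C3** The pairs $(X_i,Z_i)$ are independent and identically distributed in $\Omega\times\mathbb R$, and $X_i$ has a density that is at least $2\kappa$ on $\Omega$.

Let $F(t|x)=P(Z\le t\mid X=x)$. Let $\hat F(t|x)$ be the estimator (2.2), with $\sigma=\frac12$, computed from the responses $I(Z_i\le t)$.

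**Theorem 3.5.** *For every sample and every $x\in\Omega$, $\hat F(\cdot|x)$ is a distribution function, and it is stochastically nondecreasing in each $Z_i$. Under (C3), the bounds of Theorem 3.4 hold for $\hat F(t|\cdot)$, uniformly over those $t$ for which $F(t|\cdot)\in\mathcal G(s,p,L)$. Nothing is assumed about the other values of $t$.*

For example, suppose that $Z$ is bounded and $F(t|\cdot)\in\mathcal G(s,p,L)$ for all $t$, with $s\le2$. Integrating over $t$ gives, for $d\le3$,

$$E\int_\Omega\int\{\hat F(t|x)-F(t|x)\}^2\,dt\,dx=O(n^{-2s/(2s+d)}).$$

For $d=1$ and $s=2$ this is the rate that Theorem 3.4 of Hall and Müller (2003) gives with two bounded derivatives and a correctly chosen bandwidth. Here an integrable second derivative is enough, and no bandwidth is supplied.

The $L_1$ distance between two distribution functions equals that between their quantile functions. Under the same assumptions, and in every dimension, the non-crossing quantile curves therefore satisfy

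$$E\int_\Omega\int_0^1|\hat F^{-1}(u|x)-F^{-1}(u|x)|\,du\,dx=O(n^{-s/(2s+d)}).$$

## 4. Illustrations of adaptive order-preserving regression

We give two analytical examples, both with $d=1$ and $q=2$.

*4.1. Curves with sharp peaks.* The class $\mathcal G(2,1,L)$ allows all the curvature of $g$ to be concentrated near a few points. In Gaussian regression over this class, linear estimators have worst-case mean integrated squared error of order at least $n^{-3/4}$ (Donoho and Johnstone, 1998). This includes local polynomials with any bandwidth function fixed in advance. By Theorem 3.4, $\hat g$ attains $n^{-4/5}$. An order-preserving smoother can thus be polynomially better than every linear smoother, even one with negative weights.

*4.2. Curves with change-points.* Suppose that $g$ has a bounded number of change-points, between which $g$, $g'$ and $g''$ are bounded. Let $x$ be at distance $\delta>0$ from the nearest change-point or endpoint. With $v=g'(x)$, the left side of (3.1) is at most $C|y-x|^2/\delta^2$. Hence $V(h,\epsilon)\le Ch\epsilon^{-1/2}$.

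Assume (C2) and choose $\sigma_m\asymp n^{-2/5}$ in (3.4). The sum there is at most
$$Cn^{-1}\sum_{j\ge m}(j-m+1)\sigma_j^{-1/2}=O(n^{-4/5}),$$
and the last term is $O\{n^{-1}(\log n)^C\}$. The mean integrated squared error is therefore $O(n^{-4/5})$, as if there were no jumps. Under (C3) the same holds for $\hat F(t|\cdot)$ when $F(t|\cdot)$ has this form. The change-points need not be counted or located.

## 5. Theoretical arguments

*5.1. Proof of Theorem 2.1.* Each $a_k(z)$ is continuous in $(z,Y)$ and nondecreasing in every $Y_i$. Adding a constant to all the responses adds the same constant to $a_k(z)$. These properties pass to $U_k$, $A_j$, $B_j$ and $\hat g$.

Replacing $Y$ by $-Y$ changes $(A_j,B_j)$ into $(-B_j,-A_j)$, so $\hat g$ is odd in $Y$. Thus $\hat g(x;0)=0$, constants are reproduced, and (1.1) gives $\min Y_i\le\hat g\le\max Y_i$.

For any $j$ and $k$ we have $\min(A_k,B_k)\le\max(A_j,B_j)$, because $A_k\le A_j$ if $k\ge j$ and $B_k\le B_j$ if $k\le j$. Both terms in braces in (2.2) therefore lie between $\min(A_j,B_j)$ and $\max(A_j,B_j)$. This proves (2.3).

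*5.2. Proof of Theorem 3.1.* Let $\mathcal E=\{\check g(x)>t\}$. For a function $f$ put $\Delta^2=\sigma^{-2}\sum_if_+(X_i)^2$, where $f_+=\max(f,0)$. By (1.1) and the Cauchy–Schwarz inequality,

$$P_{g+f}(\mathcal E)\le P_{g+f_+}(\mathcal E)\le e^{\Delta^2/2}P_g(\mathcal E)^{1/2}. \tag{5.1}$$

In particular, $P_g(\mathcal E)+P_{g+f}(\mathcal E^c)\ge c$ whenever $\Delta\le C$.

For (a), let $\Theta\subseteq\mathcal G$ be the set of quadratic polynomials whose coefficients lie in a sufficiently small cube centred at zero. Put $\epsilon=n^{-2/(d+4)}$ and $f_x(y)=\epsilon-a|y-x|^2$. If $a>0$ is small and $n$ is large then, for each $x\in\Omega$, at least half of the $g\in\Theta$, by volume, satisfy $g+f_x\in\Theta$. Also $\Delta^2\le Cn\epsilon^{2+d/2}=C$. Taking $t=g(x)+\epsilon/2$ gives
$$E_g|\check g(x)-g(x)|+E_{g+f_x}|\check g(x)-g(x)-\epsilon|\ge c\epsilon .$$
So the average over $\Theta$ of $E_g|\check g(x)-g(x)|$ is at least $c\epsilon$, for every $x$. Integrate over $\mathcal K$ and apply Hölder's inequality.

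For (b), take $g=0$, $t=\epsilon/2$ and $f(y)=2\epsilon-ay$, with $n^{-1}\le\epsilon\to0$ and $a$ small enough that $f\in\mathcal G$. Then $\Delta^2\le Cn\epsilon^3$, and $f\ge\epsilon$ on $[0,\epsilon/a]$. Let $\pi_0$ and $\pi_1$ be the averages of $P_0(\mathcal E)$ and $P_f(\mathcal E)$ over $x$ in that interval. The $q$th powers of the risks at $0$ and $f$ are at least $c\epsilon^{q+1}\pi_0$ and $c\epsilon^{q+1}(1-\pi_1)$, respectively. By (5.1) and Jensen's inequality, $\pi_1\le e^{\Delta^2/2}\pi_0^{1/2}$.

The choice $\epsilon=n^{-1/3}$ proves the first assertion. For the second, following Lepski (1990), take $\epsilon^3=c_1n^{-1}\log n$. Then $\pi_0=O(n^{(q+1)/3-q\gamma})$, so $\pi_1\to0$ if $c_1$ is small enough.

*5.3. Proof of Theorem 3.2.* In this subsection and the next, constants depend only on $d$ and $q_0$.

*Step 1: reflection.* The map $\rho$ is 1-Lipschitz, fixes $\Omega$, and takes each cube $I\subset\mathbb R^d$ isometrically onto a cube in $\Omega$. Give $I$ the preimages of the design points of $\rho(I)$, with the same responses. The extended data are invariant under the group generated by reflections in the faces of $\Omega$. This group contains the translations by $2\mathbb Z^d$.

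Call $\varphi=a+M_k|\cdot-z|^2$, with $z\in\mathbb R^d$, *$k$-admissible* if it satisfies (2.1) for all patterns in $\mathbb R^d$ rooted at level $k$. If $z\in\Omega$ then $|y-z|\ge|\rho y-z|$, so the tests in $\Omega$ imply all the others, and $\varphi$ is $k$-admissible exactly when $a\ge a_k(z)$. By invariance, the condition for general $z$ is $a\ge a_k(\rho z)$. Since $|x-z|\ge|x-\rho z|$ for $x\in\Omega$,

$$U_k(x)=\min\{\varphi(x):\varphi\text{ is $k$-admissible}\}.$$

We use this formula to extend $U_k$ and $A_k$ to $\mathbb R^d$. They have period 2 in each coordinate. Moreover $A_k-M_k|\cdot|^2$ is concave, being an infimum of concave functions.

*Step 2: a deterministic bound.* The *corner neighbours* of a cube $I$ of level $l$ are the $2^d$ cubes $I+h_l\,\theta$, for $\theta\in\{-1,1\}^d$. If $x\in I$ and $y$ lies in a corner neighbour then $|y-x|^2\le4dh_l^2$. For any vector $b$, there is a corner neighbour on which $b\cdot(y-x)\ge0$ throughout. Define

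$$D_l(x)=\inf_{b\in\mathbb R^d}\ \max_{I'}\ \langle Y-b\cdot(\,\cdot-x)\rangle_{I'},$$

where $I'$ runs over the corner neighbours of the level-$l$ cube to which $x$ is assigned. This quantity lies between $\min Y_i$ and $\max Y_i$.

Let $\varphi$ be $k$-admissible with $k\le l$. Take $b=\nabla\varphi(x)$ and use $M_kh_l^2\le\sigma_l$. We find a corner neighbour $I'$ with

$$\langle Y-\varphi\rangle_{I'}\ge D_l(x)-\varphi(x)-4d\sigma_l. \tag{5.2}$$

The test of the pattern $\{I'\}$ now gives

$$U_k(x)\ge D_l(x)-\{4d+\lambda(l-k+1)^{1/2}\}\,\sigma_l\qquad(k\le l). \tag{5.3}$$

**Lemma 5.1.** *For all data and all $l\le J$, the function $\eta=(D_l-A_l)_+/\sigma_l$ satisfies both bounds in (3.3).*

*Proof.* The first bound follows from (5.3). For the second, fix an integer $r\ge1$ and put $\tau=\lambda(2\cdot6^dr)^{1/2}$. Call $x\in\Omega$ *bad* if $\eta(x)>4d+1+\tau$. It suffices to show that the bad points have volume at most $C2^{-rd/2}$.

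Put $m=l-r$. By (5.3), the minimum defining $A_l(x)$ at a bad point is not attained at any $k>m$. So there are no bad points if $m<0$. Otherwise $A_l(x)=A_m(x)$ at every bad point. Call a level-$l$ cube bad if a bad point is assigned to it.

Call a cube $Q\subseteq\Omega$ of level $k\le m$ *active* if $U_k(y_Q)=A_k(y_Q)$ for some $y_Q\in Q$. For each active $Q$, fix such a point and a $k$-admissible $\varphi_Q$ with $\varphi_Q(y_Q)=A_k(y_Q)$. The cube $\Omega$ is active. Hence each level-$l$ cube $I\subseteq\Omega$ lies in a smallest active cube $Q(I)$. If $Q(I)$ has level $k$, then the cubes of levels $k+1,\dots,m$ containing $I$ are not active, and so

$$A_m=A_k\quad\text{on } I. \tag{5.4}$$

We next show that $\varphi_Q$ is usually close to $A_k$ on all of $Q$. For any cube $Q\subset\mathbb R^d$ of level $k$, with centre $z$, let $b_1,\dots,b_d$ be the coordinate vectors of length $2dh_k$, and put

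$$\omega(Q)=8d^3\sigma_k-\sum_{a=1}^d\{A_k(z+b_a)+A_k(z-b_a)-2A_k(z)\}.$$

This is the sum of the corresponding second differences of the convex function $M_k|\cdot|^2-A_k$, so it is nonnegative. By periodicity, its average over the level-$k$ cubes in $[0,2]^d$ is exactly $8d^3\sigma_k$. Call $Q$ *flat* if $\omega(Q)\le\sigma_l/2$. By Markov's inequality, the cubes in $\Omega$ of level at most $m$ that are not flat cover a volume of at most

$$C\sum_{k\le m}\sigma_k/\sigma_l\le C2^{-rd/2}. \tag{5.5}$$

Let $Q$ be active and flat, of level $k$. The function $u=\varphi_Q-A_k$ is convex and nonnegative on $\mathbb R^d$, and vanishes at $y_Q$. Subtract a supporting affine function at $z$, obtaining a convex function $u_0\ge0$ with $u_0(z)=0$. The $2d$ values $u_0(z\pm b_a)$ sum to $\omega(Q)$, so $u_0\le\omega(Q)$ on the convex hull of the points $z\pm b_a$. For $x\in Q$, that hull contains both $x$ and $x'=2y_Q-x$. Therefore

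$$\varphi_Q(x)-A_k(x)\le u(x)+u(x')-2u(y_Q)=u_0(x)+u_0(x')-2u_0(y_Q)\le2\omega(Q)\le\sigma_l. \tag{5.6}$$

Let $\mathcal B_Q$ be the set of bad cubes $I$ with $Q(I)=Q$. At a bad point $x$ of such a cube, (5.4) and (5.6) give $\varphi_Q(x)\le A_l(x)+\sigma_l$. By (5.2), $I$ has a corner neighbour $I'$ with $\langle Y-\varphi_Q\rangle_{I'}>\tau\sigma_l$. Let $S_Q$ be the set of these neighbours, so that $|S_Q|\ge2^{-d}|\mathcal B_Q|$.

Split $S_Q$ according to the level-$k$ cubes containing its members. Each part $S$ is a pattern, and $\varphi_Q$ passes its test, so $\tau^2|S|\le\lambda^2T_k(S)$. Every cube counted in one of the $T_k(S)$ equals or touches a cube of the same level that contains a member of $\mathcal B_Q$. Summing over the parts, we obtain

$$2^{-d}\tau^2|\mathcal B_Q|\le3^d\lambda^2\,(r|\mathcal B_Q|+N_Q).$$

Here $N_Q$ is the number of cubes of levels $k,\dots,m$ that contain a member of $\mathcal B_Q$, and $r|\mathcal B_Q|$ bounds the corresponding number for levels $m+1,\dots,l$. By the choice of $\tau$, it follows that $|\mathcal B_Q|\le N_Q$.

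If a cube $R$ is counted in $N_Q$, then $Q$ is the smallest active cube containing $R$. No cube is therefore counted for two different $Q$, and
$$\sum_QN_Q\le\sum_{k\le m}2^{kd}\le2\cdot2^{md}.$$
The bad cubes $I$ for which $Q(I)$ is flat thus have total volume at most $2\cdot2^{-rd}$. The remaining bad cubes are covered by (5.5). This proves the lemma.

*Step 3: a lower bound for $A_j$.* Let $x$ be $(h_l,\sigma_j)$-regular, with vector $v$. Let $W_k(x)$ be the maximum of $|\langle e\rangle_{I'}|/\sigma_k$ over the corner neighbours of the level-$k$ cube of $x$. By (C1) and the definition of $J$, $EW_k(x)^{q_0}\le C$.

For $l\le k\le j$ and any $b$, choose a corner neighbour on which $(v-b)\cdot(y-x)\ge0$. Then (3.1) yields
$$D_k(x)\ge g(x)-(\tfrac12+2d)\sigma_j-\sigma_kW_k(x).$$
Now $A_j$ is the minimum of $A_l,U_{l+1},\dots,U_j$. We have $A_l\ge D_l-\sigma_l\eta$, with $\eta$ as in Lemma 5.1, and (5.3) gives $U_k\ge D_k-(4d+\lambda)\sigma_k$. Hence

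$$A_j(x)\ge g(x)-(\tfrac12+6d+\lambda)\sigma_j-\sum_{k\le j}\sigma_kW_k(x)-\sigma_l\eta(x). \tag{5.7}$$

*Step 4: an upper bound for $A_j$.* For a cube $Q\subset\mathbb R^d$ of level $j$ put

$$\zeta_Q=\sigma_j^{-1}\max_S\Big[\frac1{|S|}\Big|\sum_{I\in S}\langle e\rangle_I\Big|-\lambda\sigma_{l(S)}\{T_j(S)/|S|\}^{1/2}\Big]_+ ,$$

where $S$ runs over the patterns with root $Q$, and $l(S)$ is the level of the members of $S$. Distinct members of $S$ involve disjoint sets of errors. The average in brackets is therefore sub-Gaussian with variance parameter $\sigma_{l(S)}^2/|S|$.

Put $\mu=q_0+d$. If $T_j(S)=T$ then $l(S)-j<T$, so $\sigma_{l(S)}/\sigma_j\le2^{dT/2}$. Integrating the sub-Gaussian tail shows that $S$ contributes at most $C2^{\mu dT/2}e^{-\lambda^2T/2}$ to $E\zeta_Q^\mu$. A pattern is determined by its tree, and a depth-first traversal shows that there are at most $4^T2^{dT}$ trees of size $T$. By the choice of $\lambda$,

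$$E\zeta_Q^\mu\le C\sum_{T\ge1}2^{T(2+d+\mu d/2)}e^{-\lambda^2T/2}=C\sum_{T\ge1}(2/e)^{\lambda^2T/2}\le C.$$

Let $d_Q=\mathrm{dist}(x,Q)/h_j$ and $\chi_j(x)=\sup_Q(\zeta_Q-\tfrac12d_Q^2)$, which is nonnegative. Since $\mu-q_0=d$,

$$E\chi_j(x)^{q_0}\le\sum_QE\{\zeta_Q^{q_0}\,I(\zeta_Q\ge\tfrac12d_Q^2)\}\le C\sum_Q\min(1,d_Q^{-2d})\le C.$$

The point $x$ is $(h_j,\sigma_j)$-regular with the same vector $v$. Consider
$$\varphi(y)=g(x)+v\cdot(y-x)+M_j|y-x|^2+\{\tfrac12+\chi_j(x)\}\sigma_j .$$
On each level-$j$ cube $Q$, (3.1) gives $\varphi-g\circ\rho\ge\sigma_j\{\chi_j(x)+\tfrac12d_Q^2\}\ge\sigma_j\zeta_Q$. So $\varphi$ is $j$-admissible, and

$$A_j(x)\le g(x)+\{\tfrac12+\chi_j(x)\}\sigma_j. \tag{5.8}$$

*Step 5: conclusion.* Put
$$\xi_j=\tfrac12+6d+\lambda+\chi_j+\sum_{k\le j}(\sigma_k/\sigma_j)W_k .$$
The ratios $\sigma_k/\sigma_j$ form a geometric sequence, so Minkowski's inequality gives $E\xi_j(x)^{q_0}\le C$. Let $\eta_l$ be the larger of the two functions that Lemma 5.1 associates with $Y$ and $-Y$. By (5.7) and (5.8), the right side of (3.2) bounds $|A_j(x)-g(x)|$. The same argument applied to $-Y$ shows that it bounds $|B_j(x)-g(x)|$. Now use (2.3).

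*5.4. Proof of Theorem 3.3.* Let $K\ge1$ be a constant to be chosen, and put $C_1=2K^{1/d}$. For $m\le j\le J$, let $l=l(j)$ be the largest integer in $[0,j]$ with $2^{(j-l)d}\ge K(j-m+1)$. If there is none, take $l=0$. In either case $h_l\le H_j$.

Let $\mathcal K_j$ be the set of $x\in\mathcal K$ for which $j$ is the first index in $[m,J]$ such that $x$ is $(H_j,\sigma_j)$-regular. Then $\mathrm{vol}(\mathcal K_m)\le1$, and $\mathrm{vol}(\mathcal K_j)\le V(H_{j-1},\sigma_{j-1})$ for $j>m$.

On $\mathcal K_j$ apply (3.2) with $l=l(j)$. The term involving $\xi_j$ contributes at most $C\sigma_j^q\,\mathrm{vol}(\mathcal K_j)$. So does the term involving $\eta_l$ if $l=0$, because $\eta_0\le C$. If $l>0$ then $(\sigma_j/\sigma_l)^2\ge K(j-m+1)$, and (3.3) gives

$$\int_{\mathcal K_j}(\sigma_l\eta_l)^q\le\sigma_j^q\,\mathrm{vol}(\mathcal K_j)+\sigma_l^q\int_\Omega\eta_l^q\,I(\eta_l>\sigma_j/\sigma_l)\le\sigma_j^q\,\mathrm{vol}(\mathcal K_j)+C\sigma_j^qe^{-cK(j-m+1)}.$$

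Since $\sigma_j=2^{(j-m)d/2}\sigma_m$, the last terms sum to at most $C\sigma_m^q$ if $K$ is large enough. This accounts for the first two terms in (3.4).

The points in no $\mathcal K_j$ have volume at most $V(H_J,\sigma_J)$. At those points Theorem 2.1 gives $|\hat g-g|\le2\|g\|_\infty+\max|e_i|$. Finally, $E\max|e_i|^q\le C(\sigma^2\log2n)^{q/2}$.

*5.5. Proof of Theorem 3.4.* We first bound $V(h,\epsilon)$ for $0<h\le1$, and then sum the series in (3.4).

*Step 1: splitting $g$.* Let $G$ be an extension of $g$ with norm at most $L$, and let $G=\sum_{k\ge0}G_k$ be its Littlewood–Paley decomposition. The Fourier transform of $G_k$ is supported in a ball of radius $2^{k+1}$, and $\|G_k\|_p\le C2^{-ks}$. Each partial sum is the convolution of $G$ with a kernel of bounded $L_1$ norm. The Bernstein and Plancherel–Pólya inequalities (Triebel, 1983, chapter 1) give, for $a=0,1,2$,

$$\Big(\sum_{I\text{ of level }k}\ \sup_I|\nabla^aG_k|^p\Big)^{1/p}\le C2^{k(a-s')}. \tag{5.9}$$

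Choose $\nu$ with $h_{\nu+1}<h\le h_\nu$. Put $u=\sum_{k\le\nu}G_k$ and $w=G-u$, and write $w_Q=\sup_Q|w|$. Summing (5.9), and using the convolution formula for the first bound when $s=2$, we get

$$\begin{gathered}\|\nabla u\|_p+\|\nabla^2u\|_p\le Ch^{s-2},\qquad \|\nabla u\|_\infty+\|\nabla^2u\|_\infty\le Ch^{s'-2},\\ \sum_{Q\text{ of level }\nu}w_Q^p\le Ch^{s'p}.\end{gathered} \tag{5.10}$$

Also by (5.9), the norm $\Lambda$ of $\nabla u$ in $L_p(\partial\Omega)$ satisfies

$$\Lambda\le C\sum_{k\le\nu}2^{k(1+1/p-s)}. \tag{5.11}$$

When $d=1$, the measure on $\partial\Omega$ is counting measure. If $s=2$ then $\Lambda\le C$. For $p>1$ this follows from (5.11). For $p=1$ we have $d=1$, and $\|u'\|_\infty\le\|u''\|_1$.

*Step 2: a sufficient condition for regularity.* Put $M=\epsilon/h^2$, and let $\delta(x)$ be the distance from $x$ to $\partial\Omega$. Suppose that $x\in\Omega$ and $v=\nabla u(x)$ satisfy

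(i) $|u(z)-u(x)-v\cdot(z-x)|\le M|z-x|^2/8$ for all $z$;

(ii) $|w(z)|\le(\epsilon+M|z-x|^2)/8$ for all $z$;

(iii) $|v|\le M\max\{\delta(x),h\}/8$.

Let $y\in\mathbb R^d$ and $r=|y-x|$. Since $|\rho y-x|\le r$, conditions (i) and (ii) bound the left side of (3.1) by $(\epsilon+Mr^2)/4+|v||y-\rho y|$. The last term vanishes if $r\le\delta(x)$. Otherwise it is at most $2r|v|\le Mr\max(r,h)/4\le(\epsilon+Mr^2)/4$. Thus $x$ is $(h,\epsilon)$-regular.

*Step 3: the exceptional sets.* Call a set *small* if it has volume at most $C(h^s/\epsilon)^p$, and is empty when $\epsilon\ge Ch^{s'}$. Note that $p>d/s\ge d/2$.

For (i) we use an argument of Calderón and Zygmund (1961). Let $N(x)^p$ be the Hardy–Littlewood maximal function of $|\nabla^2u|^p$. By the Sobolev–Poincaré inequality, on the ball of radius $r$ about $x$ the function $u$ is uniformly within $Cr^2N(x)$ of an affine function. The affine functions for radii $r$ and $r/2$ have values at $x$ differing by at most $Cr^2N(x)$, and gradients differing by at most $CrN(x)$. Summing over successive halvings shows that the left side of (i) is at most $CN(x)|z-x|^2$. By the weak-type maximal inequality and (5.10), the set where (i) fails is small.

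If (ii) fails, then $x$ is within $h(8w_Q/\epsilon)^{1/2}$ of a level-$\nu$ cube $Q$ with $w_Q>\epsilon/8$. For each such $Q$, these points have volume at most $Ch^d(8w_Q/\epsilon)^{d/2}\le Ch^d(w_Q/\epsilon)^p$. By (5.10), the set where (ii) fails is small.

If $\mathcal K$ is a compact interior set, then failure of (iii) on $\mathcal K$ implies $|\nabla u(x)|>cM$. By (5.10), this also happens only on a small set.

For $\mathcal K=\Omega$, let $x^\circ$ be a nearest boundary point to $x$. Failure of (iii) implies that
$$|\nabla u(x)-\nabla u(x^\circ)|>M\delta(x)/16\qquad\text{or}\qquad|\nabla u(x^\circ)|>M\max\{\delta(x),h\}/16 .$$
In the first case, Hölder's inequality shows that $\delta(x)\le CM^{-p}\int|\nabla^2u|^p$, where the integral is along the normal line through $x^\circ$. Integrating over the faces and using (5.10), we see that these points form a small set. The points in the second case have volume at most

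$$V_\partial=\frac{16}M\int_{\partial\Omega}|\nabla u|\;I(|\nabla u|>Mh/16).$$

We have shown that

$$V(h,\epsilon)\le C(h^s/\epsilon)^p\,I(\epsilon<Ch^{s'})+V_\partial, \tag{5.12}$$

and that $V_\partial$ may be omitted for interior $\mathcal K$.

It may also be omitted if $s<1+1/p$. In that case (5.11) gives $V_\partial\le Ch(h\Lambda/\epsilon)^p\le C(h^s/\epsilon)^p$. Moreover $s'<1$, so $\|\nabla u\|_\infty\le Ch^{s'-1}$, and $V_\partial=0$ when $\epsilon\ge Ch^{s'}$.

In all cases $\|\nabla u\|_\infty\le Ch^{\gamma-1}$ with $\gamma=\min(s',\frac12)$. Hence $V(h,\epsilon)=0$ when $\epsilon\ge Ch^\gamma$.

*Step 4: summation.* In (3.4), choose $m$ so that $\sigma_m\asymp h_m^s\asymp n^{-s/(2s+d)}$. For large $n$, we have $m\le J$ by (C2), and every $H_j\le1$. Also $J\le\log_2n$, $\sigma_J\ge c/\log n$ and $H_J^d\le Cn^{-1}(\log n)^3$. The last term in (3.4) therefore vanishes for large $n$.

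Write $k=j-m$. The first term in (5.12) contributes to the $j$th summand at most

$$C\sigma_j^{q-p}H_j^{sp}\le C\sigma_m^q\,(k+1)^{sp/d}\,2^{kd(q-q^*)/2}.$$

If $q<q^*$, the sum is $O(\sigma_m^q)$. If $q=q^*$, it is $O\{\sigma_m^q(\log n)^{1+sp/d}\}$. Both are $O(r_n^q)$.

If $q>q^*$, use

$$H_j^d\le C\sigma_j^{-2}\,n^{-1}\log n. \tag{5.13}$$

The contribution is then at most $C\sigma_j^{q-q^*}(n^{-1}\log n)^{sp/d}$, and the indicator in (5.12) restricts the sum to $\sigma_j\le C(n^{-1}\log n)^{s'/(2s'+d)}$. The series is geometric, and
$$\frac{(q-q^*)s'}{2s'+d}+\frac{sp}d=\frac{qs'+d}{2s'+d},$$
so its sum is again $O(r_n^q)$.

It remains to treat $V_\partial$ when $s\ge1+1/p$. We have $V_\partial\le C\Lambda h^2/\epsilon$, where $\Lambda\le C\log(2/h)$, and $\Lambda\le C$ if $s=2$.

Suppose that $q<1+4/d$. If $s=2$ put $\beta=2$, and otherwise choose $\beta\in(s,2)$ with $q<1+2\beta/d$. Then $V_\partial\le Ch^\beta/\epsilon$. Its contribution to the series is at most
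$$C\sigma_m^{q-1}h_m^\beta\sum_{k\ge0}(k+1)^{\beta/d}\,2^{kd(q-1-2\beta/d)/2}\le C\sigma_m^q .$$
This completes the proof of (a).

In case (b), $d=1$ and $\Lambda\le C$, so $V_\partial\le C(h^2/\epsilon)I(\epsilon<Ch)$. By (5.13), its contribution is at most $C(n^{-1}\log n)^2\sum\sigma_j^{q-5}$, where the sum is over those $j$ with $\sigma_j^3\le Cn^{-1}\log n$. Since $q>5$, this is $O\{(n^{-1}\log n)^{(q+1)/3}\}$.

*5.6. Proofs of Corollary 3.1 and Theorem 3.5.* The exponent of $r_n$ is the smaller of the first two terms in $\alpha$. The lower bound in the corollary therefore follows from the unrestricted minimax rate and Theorem 3.1. At $q=q^*$, use losses of slightly smaller order and the continuity of $\alpha$.

For $s\le2$, the upper bound is given by Theorem 3.4, except possibly when $q=5$ or $s=1+1/p$. In those cases, increase $q$ or decrease $s$ by an arbitrarily small amount. For $s>2$, use $\mathcal G(s,p,L)\subseteq\mathcal G(2,1,CL)$. The exponent for the larger class is $\min\{2/5,(q+1)/(3q)\}\ge\alpha$.

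For Theorem 3.5, the vector of indicators $I(Z_i\le t)$ is a nondecreasing, right-continuous step function of $t$. It runs from all zeros to all ones, and is nonincreasing in each $Z_i$. The first assertion now follows from Theorem 2.1.

Conditional on the design, Hoeffding's lemma gives (C1) with $\sigma=\frac12$. Let $j$ be the least level with $2^{jd}\ge n/(\log n)^2$. Under (C3), each cube of that level has expected count at least $2\kappa nh_j^d\ge c(\log n)^2$. Chernoff's bound shows that (C2) fails with probability at most $Cn\exp\{-c(\log n)^2\}$. On that event $|\hat F-F|\le1$, and off it Theorem 3.4 applies.

## 6. Concluding remarks

For smoothness up to order two, and within the scope of Theorem 3.4(a), a smoother can respect every order relation among the responses and still adapt at the rates available to unrestricted estimators. The reason is visible in Lemma 5.1. A paraboloid that lies too low at many points is exposed by pooling those points, and the pooling can be done with averages alone.

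Several questions remain. The construction needs an upper bound on the noise level, although for conditional distributions one is always available. Our results concern rates: the constants have not been optimized, and we have not studied the estimator numerically. Uniform loss is not covered. For $d\ge2$, $s\ge1+1/p$ and $q\ge1+4/d$, we have not determined the effect of the boundary. We expect that tests on cells that are thin in the normal direction will be needed there.
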